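\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\pc}{\overline{p_j}}
\newcommand{\pg}{\underline{p_j}}
\newcommand{\OPT}{C_{\max}^*}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{The trade-off between rank computations and makespan on hybrid platforms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how well a task graph can be scheduled on $m$ CPUs and $k\le m$ GPUs by algorithms which, like HEFT, base their decisions on ranks.
Such an algorithm first makes $r$ forward or backward sweeps over the graph.
In a sweep, each task receives a label which is an arbitrary function of its previous label and of the labels of its predecessors or successors, but not of task names.
The algorithm then allocates the tasks in a topological order of its choice, each before inspecting its successors, and finally schedules them in any way.
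We prove that the best approximation ratio in this class is $\Theta\big(1+\sqrt{m/(k+r)}\big)$ for all $m$, $k$ and $r$.
Thus, $k$ sweeps gain at most a constant factor over a rule which ignores the graph.
The lower bound holds for randomized algorithms with unlimited computing power, on instances of size polynomial in $m$ in which all tasks have the same acceleration.
The upper bound comes from a simple algorithm which, with $2m$ sweeps, is a $5$-approximation and solves no linear program.
Finally, we let each label depend on the entire graph of descendants or ancestors, up to isomorphism.
The lower bound $\Omega(\sqrt{m/k})$ still holds if $k$ is large enough in terms of $r$ and $m/k$.
On such platforms, this raises the known bound $\Omega((m/k)^{1/4})$ for on-line schedulers informed about descendants to the optimal order.
\end{abstract}

\section{Introduction}\label{sec:intro}

There are two main ways to decide which tasks of an application should run on the accelerators of a hybrid machine.
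The first is to solve a linear program and round its solution, which gives a constant approximation ratio.
The second is to traverse the task graph once or twice, compute a \emph{rank} for each task, and place the tasks one by one.
It is much cheaper, and it is the approach of HEFT~\cite{HEFT} and of many of its variants.

Amaris, Lucarelli, Mommessin and Trystram~\cite{Amaris} examine both.
They show that the ratio of HEFT is $\Omega(m/k^2)$ on $m$ CPUs and $k\le\sqrt m$ GPUs, which motivates their use of a linear program.
They also point out that solving this program is expensive, and they propose greedy allocation rules which do not look at the successors of a task.
This leaves open whether a better rank, or a few more traversals, could give the guarantee of the linear program at the cost of HEFT.
In this work we determine, up to a constant factor, what any given number of traversals can achieve.

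\medskip\noindent\textbf{Underlying architecture.}\\
We keep the machine model of~\cite{Amaris}.
There are $m$ identical CPUs and $k$ identical GPUs, with $m\ge k\ge1$.
Tasks are sequential and cannot be interrupted, their processing times are known exactly, and communications take no time.

\medskip\noindent\textbf{Definition and notations.}\\
An instance is a directed acyclic graph with $n$ tasks and arc set $E$.
Task $T_j$ takes time $\pc>0$ on a CPU and $\pg>0$ on a GPU, and its \emph{acceleration} is $\pc/\pg$.
Its immediate predecessors and successors form the sets $\Gamma^-(T_j)$ and $\Gamma^+(T_j)$.
An \emph{allocation} assigns each task to the CPU side or to the GPU side.
It determines the total loads $W_{CPU}$ and $W_{GPU}$ and the length $CP$ of a critical (longest) path.
We write $C_{\max}$ for the makespan of a schedule and $\OPT$ for the optimal makespan.

\medskip\noindent\textbf{Contributions and outline.}\\
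Section~\ref{sec:prelim} defines \emph{$r$-sweep algorithms}.
They compute arbitrary ranks in $r$ traversals which do not use the names of the tasks, and they then allocate each task before inspecting its successors.
Their scheduling phase is unrestricted.
Let $\rho(m,k,r)$ be the best approximation ratio of such an algorithm.
Our main result is that, for all $m\ge k\ge 1$ and $r\ge0$,
\[
\frac15\sqrt{\frac{m}{k+r}}\ \le\ \rho(m,k,r)\ \le\ \max\Big\{5,\ 3+4\sqrt{\frac{m}{k+r}}\Big\}.
\]

The lower bound is proved in Section~\ref{sec:lower}.
It allows randomization, and its instances have size polynomial in $m$.
It follows that an algorithm of this class needs $n^{\Omega(1)}$ sweeps to reach a constant ratio on all platforms.

In Section~\ref{sec:algo} we give a deterministic algorithm which attains the upper bound.
Without sweeps, it is the rule R2 of~\cite{Amaris}.
With $2m$ sweeps, it is a $5$-approximation whose allocation phase takes $O(m(n+|E|))$ arithmetic operations.

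In Section~\ref{sec:cones} we consider stronger sweeps, in which a rank may be any function of the graph of all descendants, or of all ancestors, up to isomorphism.
We prove the lower bound $\frac15\lfloor\sqrt{m/k}\rfloor$ when $k$ is large enough in terms of $r$ and $m/k$.

Earlier results are discussed in Section~\ref{sec:related}, and open questions in Section~\ref{sec:concl}.

\section{Related work}\label{sec:related}

For the off-line problem, Kedad-Sidhoum et al.~\cite{LP6} obtained the ratio $6$, and Amaris et al.~\cite{Amaris} refined the scheduling phase of their algorithm.
The ratio was lowered to $3+2\sqrt2$ by Fagnon et al.~\cite{FKLS}, who also gave a conditional lower bound of $3$.
It was then lowered to $5$ by Fagnon, Lucarelli and Rapine~\cite{FLR} and to $4.147$ by Chen~\cite{Chen}.
All these ratios are obtained from a linear program.
Our algorithm avoids this step, but it does not improve the best constant.

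The closest work to ours is that of Canon, Marchal, Simon and Vivien~\cite{Canon}; see also the survey~\cite[Section~4.2.2]{Survey}.
When a task is discovered only as it becomes ready, they give a $(2\sqrt{m/k}+1)$-competitive algorithm and a lower bound of $\sqrt{m/k}$.
They also study two particular kinds of additional information.
If the scheduler knows the upward rank of each task, the lower bound remains $\Omega(\sqrt{m/k})$.
If it knows the processing times of all descendants, they obtain $\Omega((m/k)^{1/4})$.
We borrow their basic instance, in which each layer hides one critical task among many others.
Theorem~\ref{thm:lower} extends their first result, with a smaller constant, from one rank to all ranks computed in any number of sweeps.
Theorem~\ref{thm:cones} improves their second result to the optimal order on sufficiently large platforms.

Lower bounds for a whole class of greedy algorithms were developed by Borodin et al.~\cite{BNR}.
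Our sweeps are a directed form of colour refinement, which is known to limit graph neural networks~\cite{Morris}; see~\cite{Sato} for approximation ratios of such networks.
The idea of hiding a small set of vertices by adding further sets which equalize the degrees comes from the distributed lower bounds of Kuhn, Moscibroda and Wattenhofer~\cite{KMW}.
There, information crosses one edge per round, and the graphs are at least exponentially large in the number of rounds.
Here, a sweep carries information along entire paths, and the graph has polynomial size.
The use of graph covers against algorithms without names goes back to Angluin~\cite{Angluin}, and covers of large girth are also used in~\cite{KMW}.

On the algorithmic side, sending flow along critical paths to decide which tasks to shorten is the idea of Fulkerson's method for time-cost trade-offs~\cite{Fulkerson}.
Our charging argument is in the style of Bar-Yehuda and Even~\cite{BYE}.
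Chekuri and Bender~\cite{CB} used repeated longest chains to avoid linear programming on uniformly related machines.

\section{Preliminaries}\label{sec:prelim}

In this section we define the class of algorithms and relate it to the existing approaches.

A \emph{labelling} $\ell$ attaches an arbitrary object to each task.
Initially, $\ell(T_j)=(\pc,\pg)$.
A \emph{backward sweep} visits the tasks in reverse topological order and computes a new labelling
\[
\ell'(T_j)=\Phi\Big(\ell(T_j),\ \{\!\{\ell'(T_i):T_i\in\Gamma^+(T_j)\}\!\}\Big),
\]
where $\Phi$ is any function and the double braces denote a multiset.
A \emph{forward sweep} does the same in topological order, with $\Gamma^-$ in place of $\Gamma^+$.
Neither the size of the labels nor the time needed to compute $\Phi$ is limited.

An \emph{$r$-sweep algorithm} knows $m$ and $k$ and has three phases.
\begin{itemize}
\item \emph{Ranking.} It performs at most $r$ sweeps.
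It learns the multiset of all labels, initially and after each sweep.
It may use this information and its random bits to choose the direction and the function of the next sweep.
\item \emph{Allocation.} A task becomes \emph{available} when all its predecessors are allocated.
The algorithm then learns its name, its final label and the names of its predecessors.
At each step, using everything it has learned, the algorithm selects an available task and allocates it irrevocably.
\item \emph{Scheduling.} It sees the whole instance and outputs any feasible schedule which respects the allocation, possibly the best one.
\end{itemize}
The ratio of a randomized algorithm is the supremum of $\E[C_{\max}]/\OPT$ over all instances.

The rules R1, R2, R3 and the algorithm ER-LS of~\cite{Amaris} are $0$-sweep algorithms.
So is every on-line algorithm which discovers a task when it becomes ready.
HEFT is a $1$-sweep algorithm.
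Indeed, its ranks come from a backward sweep, an unplaced task of largest rank is always available, and its placement depends only on its processing times, its predecessors and the partial schedule.
This remains true if the ranks use other positive task weights.
PEFT~\cite{PEFT}, whose labels are tables, is also a $1$-sweep algorithm.
A layer of a message-passing neural network, applied to the processing times before the allocation starts, can be simulated by two sweeps.

Names may be used during the allocation, for example to break ties, but a sweep has access neither to names nor to private random bits of the tasks.
Some restriction of this kind is necessary, since otherwise one sweep could write the whole instance into the labels.
Algorithms which use task indices to single out a critical path beforehand, or which recompute ranks during the allocation, are not covered.

Every schedule satisfies $C_{\max}\ge CP$ and $C_{\max}\ge W_{GPU}/k$.
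Conversely, suppose that the allocation is fixed, and apply List Scheduling~\cite{Graham}, which never leaves a processor idle while a task allocated to its side is ready.
It is known~\cite{LP6}, \cite[Section~4.1]{Amaris} that
\begin{equation}\label{eq:graham}
C_{\max}\le\frac{W_{CPU}}{m}+\frac{W_{GPU}}{k}+CP .
\end{equation}

\section{Lower bound}\label{sec:lower}

\begin{theorem}\label{thm:lower}
Let $m\ge k\ge1$ and $r\ge0$.
For every randomized $r$-sweep algorithm there is an instance with $O(m^{11})$ tasks, all of the same acceleration, on which
\[
\E[C_{\max}]\ge\frac15\sqrt{\frac{m}{k+r}}\;\OPT .
\]
\end{theorem}

The instance is a sequence of layers.
Each layer contains a critical task $K$, which should run on a GPU, and many other tasks, which should not.
The task $K$ could be recognized by its out-degree, so we add a track of tasks $F_1$ which absorbs enough arcs to make all out-degrees equal.
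Now $F_1$ could be recognized by its in-degree, so we add a track $F_2$ which supplies enough arcs to make all in-degrees equal, and so on.
Each sweep uncovers at most one track, and each track costs the optimal schedule one GPU task per layer.

If all these arcs were placed directly between consecutive layers, the degrees would grow exponentially with $r$.
We therefore insert intermediate levels of very short tasks.
Each even track is wide in one of these levels, so that the connection which it repairs becomes regular in both directions.
The irregularity then moves to the preceding connection, where the degrees are still small.

\subsection{The instance}\label{ssec:instance}

The construction depends on $r$ and on integers $N\ge2$, $D\ge2$ and $\tau\ge1$, which are chosen later.
Let
\[
w=N+r,\qquad \Delta=w^2,\qquad B=\lfloor r/2\rfloor+1,
\]
so that $2B-2\le r\le 2B-1$.
There are $w$ \emph{tracks}, arranged in the nested sets
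\[
V_0=\{K,A_1,\dots,A_{N-1}\},\qquad V_t=V_0\cup\{F_1,\dots,F_t\}\quad(1\le t\le r).
\]
We first describe a directed multigraph, whose vertices and arcs we call \emph{nodes} and \emph{links}.

\medskip\noindent\textbf{Levels.}\\
A \emph{stage} consists of levels $S_B,S_{B-1},\dots,S_0$, with links going from $S_b$ to $S_{b-1}$.
Level $S_b$ contains a \emph{group} of $\sigma_b(v)$ nodes for each track $v$.
We set $\sigma_0(v)=\sigma_B(v)=1$ for all $v$.
The other sizes are given in Table~\ref{tab:sizes}.

\begin{table}[ht]
\centering
\begin{tabular}{cccc}
\toprule
Track $v$ & $v\in V_{2b-1}$ & $v=F_{2b}$ & $v=F_t$, $t>2b$\\
\midrule
$\sigma_b(v)$ & $1$ & $w|V_{2b}|-|V_{2b-1}|$ & $w$\\
\bottomrule
\end{tabular}
\caption{Sizes of the groups in level $S_b$, for $1\le b\le B-1$.}\label{tab:sizes}
\end{table}

A set of tracks used as an argument stands for the sum over this set.
Put $a_0=1$ and $a_b=w$ for $1\le b\le B-1$.
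The sizes are chosen so that
\begin{equation}\label{eq:sizes}
\sigma_b(V_t)=a_b|V_t|\qquad\text{for }0\le b\le B-1\text{ and }2b\le t\le r .
\end{equation}
In particular, every level has at most $w^2$ nodes.

\medskip\noindent\textbf{Links.}\\
For $1\le b\le B$, let $I_b=w\Delta/a_{b-1}$.
We define the \emph{weight} $e_b(u,v)$ sent by the group $u$ of $S_b$ to the group $v$ of $S_{b-1}$ by the following rules.
All weights not mentioned are zero.
\begin{itemize}
\item[(a)] If $b=1$, then $e_1(K,v)=1$ for each $v\in V_0$.\\
If $b\ge2$, then $e_b(v,v)=\sigma_{b-1}(v)$ for each $v\in V_{2b-2}$.
\item[(b)] If $2b-1\le r$, then $e_b(u,F_{2b-1})=\Delta-e_b(u,V_{2b-2})$ for each $u\in V_{2b-1}$.
\item[(c)] If $2b\le r$, then $e_b(F_{2b},v)=I_b\,\sigma_{b-1}(v)-e_b(V_{2b-1},v)$ for each $v\in V_{2b}$.
\item[(d)] $e_b(F_t,F_t)=w\Delta$ for $2b<t\le r$.
\end{itemize}
These are non-negative integers.
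In (b), the subtracted term is at most $w^2=\Delta$.
In (c), it equals $\sigma_{b-1}(v)$ for $v\in V_{2b-2}$ and $0$ for $v=F_{2b}$.
For $v=F_{2b-1}$, it is at most $|V_{2b-1}|\Delta\le w\Delta=I_b\,\sigma_{b-1}(v)$.

Let $L_b$ be the product of the distinct group sizes of $S_b$, multiplied by the same product for $S_{b-1}$.
By Table~\ref{tab:sizes}, $L_b\le w^6$.
We join each node of the group $u$ of $S_b$ to each node of the group $v$ of $S_{b-1}$ by
\[
\frac{L_b\,e_b(u,v)}{\sigma_b(u)\,\sigma_{b-1}(v)}
\]
parallel links, which is an integer.
Each link thus carries weight $1/L_b$, and the weights are spread evenly over the nodes of a group.

\medskip\noindent\textbf{Tasks.}\\
We concatenate $D-1$ stages, identifying the level $S_0$ of each stage with the level $S_B$ of the next.
The $D$ levels at the ends of the stages are the \emph{layers}.
Their nodes are the \emph{main tasks}, with $(\pc,\pg)=(\tau,1)$.
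Every other node is a \emph{light task}.
Every link also becomes a light task, whose only predecessor is its tail and whose only successor is its head, so the task graph has no parallel arcs.
Light tasks have $(\pc,\pg)=(\tau\eta,\eta)$, where $1/\eta$ is their number.

It remains to hide the critical tasks.
We call the $N$ nodes of $V_0$ in a layer its \emph{slots}.
A slot has a fixed name and fixed incoming links.
Independently in each layer $i$, we draw a uniformly random bijection $\pi_i$ from the slots to $V_0$.
It gives each slot a \emph{role}, and the slot of role $u$ becomes the tail of the links leaving track $u$ in this layer.
All other nodes and all links keep fixed names.
Hence, $\pi=(\pi_1,\dots,\pi_D)$ affects only the tails of the links which leave the slots.
By (a) and (c), each node sends equally many links to all slots of a layer, so all these instances are isomorphic.
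From now on, the track of a slot means its role.

\subsection{What the algorithm can learn}

For $0\le t\le r$, let $\Pi_t$ be the following partition of the nodes.
In each level, all the nodes of the tracks of $V_t$ form one class, and each group $F_{t'}$ with $t'>t$ forms its own class.
The partition $\Pi_{t-1}$ refines $\Pi_t$, and no $\Pi_t$ depends on $\pi$.

\begin{proposition}\label{prop:regular}
If $t$ is odd, two nodes in the same class of $\Pi_t$ send the same number of links to each class.
If $t$ is even, they receive the same number of links from each class.
These numbers do not depend on $\pi$.
\end{proposition}

\begin{proof}
The claim is clear for a class which consists of one group.
It remains to consider the class of $V_t$ and the links from $S_b$ to $S_{b-1}$.

Let $t$ be odd, and consider a node of $V_t$ in $S_b$.
If $t\le 2b-3$, its track has one node in each of the two levels.
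The node sends weight $1$ to its own track, weight $\Delta-1$ to $F_{2b-1}$ if this track exists, and nothing else.
If $t\ge2b-1$, we claim that it sends total weight $\Delta$, all of it to $V_t$.
For the tracks of $V_{2b-1}$, which have one node in $S_b$, this follows from (b).
For $F_{t'}$ with $2b<t'\le t$, it follows from (d).
Finally, if $2b\le t$, the group $F_{2b}$ sends weight only to $V_{2b}$, and by (b), (c) and~\eqref{eq:sizes} the total is
\[
I_b\,\sigma_{b-1}(V_{2b})-e_b(V_{2b-1},V_{2b})
=w\Delta|V_{2b}|-\Delta|V_{2b-1}|
=\Delta\,\sigma_b(F_{2b}).
\]

Let $t$ be even, and consider a node of $V_t$ in $S_{b-1}$.
If $t\le2b-2$, it receives weight $1$ from $V_t$, namely from $K$ if $b=1$ and from its own track otherwise.
It also receives weight $I_b-1$ from $F_{2b}$ if this track exists, and nothing else.
If $t\ge2b$, it receives total weight $I_b$, all of it from $V_t$.
For the tracks of $V_{2b}$ this follows from (c).
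For the other tracks it follows from (d), since their groups in $S_{b-1}$ have $a_{b-1}$ nodes.

These values are the same for all roles, so they do not depend on $\pi$.
\end{proof}

In the next two propositions we fix the random bits of the algorithm, so that only $\pi$ is random.

\begin{proposition}\label{prop:labels}
The labels computed in $r$ sweeps do not depend on $\pi$.
\end{proposition}

\begin{proof}
Call a labelling \emph{$t$-uniform} if the label of a node is determined by its class in $\Pi_t$, and the label of a link by the classes of its two ends, in a way which does not depend on $\pi$.
The initial labelling is $r$-uniform, and a $t$-uniform labelling with $t\ge1$ is also $(t-1)$-uniform.
We show that each sweep lowers $t$ by at most one.

Suppose that all labellings so far are $t$-uniform, with $t\ge1$.
The multisets seen by the algorithm do not depend on $\pi$, so neither does its choice of the next sweep.
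Assume that this sweep is backward, and let $t'$ be the odd number in $\{t-1,t\}$.
We check that the new labelling is $t'$-uniform, level by level from the end of the graph.
The new label of a link is determined by its old label and by the new label of its head, hence by the classes of its ends.
The new label of a node is determined by its old label and by the new labels of its outgoing links.
By Proposition~\ref{prop:regular}, these data depend only on its class.
A forward sweep is treated symmetrically, with the even number in $\{t-1,t\}$.

In both cases the new labelling is $(t-1)$-uniform.
Therefore, all labellings obtained within $r$ sweeps are $0$-uniform.
\end{proof}

The algorithm may still learn something from the tasks which become available during the allocation.
The next proposition shows that searching for $K$ in this way is expensive.

\begin{proposition}\label{prop:search}
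Let $x$ be the probability that the slot of role $K$ in a given layer is allocated to the GPU side.
Then, the expected number of slots of this layer allocated to the GPU side is at least $Nx^2/2$.
\end{proposition}

\begin{proof}
Suppose that the role of each slot is announced just after its allocation.
These announcements determine everything the algorithm sees.
Indeed, the labels do not depend on $\pi$, and a link which leaves a slot becomes available exactly when the slot of the corresponding role is allocated.
Hence, given the history, the roles not yet announced in a layer are distributed uniformly over its unallocated slots.

Number the slots of the layer in the order of their allocation, and let $J$ be the position of $K$.
If $J\ge s$, the $s$-th slot has role $K$ with probability $1/(N-s+1)$, whatever the history and the side chosen for it.
In particular, $\Pr[J\ge s]=(N-s+1)/N$.
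Let $y_s$ be the probability that the $s$-th slot goes to the GPU side, given that $J\ge s$.
Then $x=\frac1N\sum_s y_s$, and the expected number of slots on the GPU side is at least
\[
\sum_{s=1}^N y_s\,\frac{N-s+1}{N}
\ \ge\ \frac1N\sum_{s=1}^N y_s\sum_{s'=s}^N y_{s'}
\ \ge\ \frac1{2N}\Big(\sum_{s=1}^N y_s\Big)^2=\frac{Nx^2}{2}.\qedhere
\]
\end{proof}

\subsection{Comparing the makespans}

\begin{proposition}\label{prop:opt}
Let $d$ and $q$ be positive integers such that $\tau=dq$, $r+1\le kq$ and $(N-1)d\le m$.
Then $\OPT\le(D+d)q$.
\end{proposition}

\begin{proof}
Call the track $K$ and the even tracks $F_t$ \emph{early}, the tracks $A_1,\dots,A_{N-1}$ \emph{slow}, and the odd tracks $F_t$ \emph{late}.
By (a)--(d), an early track receives links only from early tracks.
A slow main task receives links only from $K$ and $F_2$.
Thus, all the main ancestors of an early or slow main task are early.

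We first schedule the main tasks, in periods of length $q$.
The early tasks of layer $i$ run on GPUs in period $i$.
Its slow tasks run on CPUs during the periods $i,\dots,i+d-1$.
Its late tasks run on GPUs in period $i+d-1$.
The precedences are respected, because the early tasks of the previous layers end by period $i-1$, and all the tasks of these layers end by period $i+d-2$.
A period contains at most $r+1\le kq$ unit tasks on the GPUs, and at most $(N-1)d\le m$ CPUs are in use.

We now insert a pause before each period and after the last one.
During a pause, one GPU executes, in topological order, the remaining light tasks whose main ancestors are all finished.
A CPU task in progress simply continues.
Each light task is then finished before its main descendants start, and the pauses have total length $1$.
The makespan is at most $(D+d-1)q+1\le(D+d)q$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
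Let $z=\sqrt{m/(k+r)}$.
There is nothing to prove if $z\le5$, so we assume that $z>5$ and set
\[
d=\lfloor z\rfloor\ge\tfrac56z,\qquad q=\Big\lceil\frac{r+1}{k}\Big\rceil,\qquad \tau=dq,\qquad N=k\tau,\qquad D=24d .
\]
Since $kq\le k+r$, we have $Nd=kqd^2\le m$.
Proposition~\ref{prop:opt} gives $\OPT\le25\tau$.

Fix the random bits of the algorithm, and let $x_i$ be the probability that the task $K$ of layer $i$ goes to the GPU side.
By (a), the $D$ tasks $K$ lie on a common path.
This path and Proposition~\ref{prop:search} give, respectively,
\[
\E[C_{\max}]\ge\tau\sum_{i=1}^D(1-x_i)
\qquad\text{and}\qquad
\E[C_{\max}]\ge\frac{\E[W_{GPU}]}{k}\ge\frac\tau2\sum_{i=1}^D x_i^2 .
\]
We combine these bounds with coefficients $\frac13$ and $\frac23$.
Since $1-x+x^2\ge\frac34$,
\[
\E[C_{\max}]\ge\frac{\tau D}{4}=6d\tau\ge\frac{6d}{25}\,\OPT\ge\frac z5\,\OPT .
\]
This remains true after averaging over the random bits.
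Hence, some fixed $\pi$ satisfies the inequality of the theorem.

Finally, we count the tasks.
A level has at most $w^2$ nodes, each of which sends weight at most $\Delta$.
So at most $w^2\Delta L_b\le w^{10}$ links leave it.
The number of levels is at most $DB\le24d(r+1)\le24w$.
Moreover, $w\le kq(d+1)\le kqd^2\le m$.
The instance has $O(m^{11})$ tasks, and the theorem follows.
\end{proof}

The distribution in this proof depends only on $m$, $k$ and $r$.
The bound therefore holds even if the algorithm knows the instance in advance up to isomorphism.
Taking $k=1$ and $m=36c^2(r+1)$ gives a bound in terms of the number of tasks.

\begin{corollary}\label{cor:n}
Fix an integer $c\ge1$.
If an $r$-sweep algorithm has ratio at most $c$ on every platform and every instance with at most $n$ tasks, then $r=\Omega(n^{1/11})$.
\end{corollary}

\section{Algorithm}\label{sec:algo}

In this section we match Theorem~\ref{thm:lower} up to a constant factor.
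We start from the rule R2 of~\cite{Amaris}, which sends $T_j$ to the GPU side when $\pc/\sqrt m>\pg/\sqrt k$.
We modify it so that a task which is repeatedly critical obtains a GPU more easily.

Let
\[
h=\min\{m,\lfloor r/2\rfloor\},\qquad \mu=\max\{k,h\},\qquad \theta=\sqrt{m\mu},
\]
so that $k\le\mu\le\theta\le m$.
A task is \emph{accelerable} if $\pc>\pg$.
Each task has a counter $f_j$, initially zero.
At any moment, the counters define a tentative allocation by the following rule.
\begin{description}
\item[Rule:] $T_j$ is on the GPU side if it is accelerable and $(1+f_j)\,\pc/\theta>\pg/k$. Otherwise, it is on the CPU side.
\end{description}
For $h=0$, this is R2.
The algorithm performs $h$ rounds of two steps.
\begin{description}
\item[Step 1:] Compute the rank of each task, defined as its processing time in the tentative allocation plus the largest rank of its successors, if it has any.
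\item[Step 2:] Divide one unit of flow equally among the tasks of largest rank.
Each task divides the flow it receives equally among its successors of largest rank.
Each accelerable task on the CPU side adds the flow it receives to its counter.
\end{description}
After the last round, the algorithm adopts the allocation given by the rule and applies List Scheduling.
We call it CPF-LS (Critical Path Flow -- List Scheduling).

Step~1 is a backward sweep, in which each task also records the largest rank among its successors and how many of them attain it.
Step~2 is then a forward sweep, since the largest rank overall and its multiplicity can be read from the multiset of labels.
Hence, CPF-LS is a deterministic $r$-sweep algorithm.

\begin{theorem}\label{thm:upper}
The approximation ratio of CPF-LS is at most
\[
3+2\sqrt{m/\mu}\ \le\ \max\Big\{5,\ 3+4\sqrt{\frac{m}{k+r}}\Big\}.
\]
\end{theorem}

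\begin{proof}
Let $\mathcal C$ and $\mathcal G$ be the sets of tasks which an optimal schedule executes on CPUs and on GPUs.
We have $\sum_{\mathcal C}\pc\le m\OPT$ and $\sum_{\mathcal G}\pg\le k\OPT$.

The flow of a round is a convex combination of critical paths of the tentative allocation.
On any path, the tasks of $\mathcal C$ have total CPU time at most $\OPT$.
Summing over the rounds, we get
\begin{equation}\label{eq:flowC}
\sum_{T_j\in\mathcal C}f_j\,\pc\le h\,\OPT .
\end{equation}
A counter grows by at most $1$ in a round, and only if $(1+f_j)\pc\le\theta\pg/k$ at the start of the round.
Hence, $f_j\pc\le\theta\pg/k$ always holds, and
\begin{equation}\label{eq:flowG}
\sum_{T_j\in\mathcal G}f_j\,\pc\le\theta\,\OPT .
\end{equation}

\medskip\noindent\textbf{Bounding the loads.}\\
Let $c_j$ be $\pc/m$ if $T_j$ ends on the CPU side, and $\pg/k$ otherwise.
We claim that
\[
c_j\le\min\Big\{\frac{\pg}{k},\ \frac{(1+f_j)\,\pc}{\theta}\Big\}.
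\]
On the GPU side, this is immediate from the rule.
On the CPU side, $c_j$ is at most the second term because $\theta\le m$.
If the task is accelerable, the rule says that the second term is at most the first.
If it is not, then $\pc/m\le\pg/k$.
This proves the claim.

We use the first term for $\mathcal G$, and the second term with~\eqref{eq:flowC} for $\mathcal C$.
Since $h\le\theta$, we obtain
\begin{equation}\label{eq:loads}
\frac{W_{CPU}}m+\frac{W_{GPU}}k\le\Big(1+\frac{m+h}{\theta}\Big)\OPT\le\Big(2+\sqrt{\frac m\mu}\Big)\OPT .
\end{equation}

\medskip\noindent\textbf{Bounding the critical path.}\\
Call a task \emph{delayed} if it is longer in the tentative allocation than in the optimal schedule.
Such a task is accelerable, is on the CPU side, and belongs to $\mathcal G$.
By the rule, it satisfies $\pc\le(\theta/k)\pg$.
As $\theta\ge k$, the final allocation has $CP\le(\theta/k)\OPT$.

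Tasks only move from the CPU side to the GPU side, where they are shorter.
So, in every round, the paths which carry the flow have length at least the final value $CP$.
On each of them, the tasks which are not delayed contribute at most $\OPT$.
All delayed tasks add their flow to their counters.
Thus, every round increases $\sum_{\mathcal G}f_j\pc$ by at least $CP-\OPT$, and~\eqref{eq:flowG} gives $h\,(CP-\OPT)\le\theta\,\OPT$.

Using the first bound if $\mu=k$ and the second if $\mu=h$, we have
\[
CP\le\Big(1+\frac\theta\mu\Big)\OPT=\Big(1+\sqrt{\frac m\mu}\Big)\OPT .
\]
Together with~\eqref{eq:graham} and~\eqref{eq:loads}, this gives the ratio $3+2\sqrt{m/\mu}$.
If $h=m$, this ratio is $5$.
Otherwise, $k+r\le k+2h+1\le4\mu$, and the theorem follows.
\end{proof}

\begin{corollary}\label{cor:tight}
For all $m\ge k\ge1$ and $r\ge0$, the best ratio of an $r$-sweep algorithm, deterministic or randomized, is $\Theta\big(1+\sqrt{m/(k+r)}\big)$.
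\end{corollary}

With $h=m$, CPF-LS is a $5$-approximation whose allocation takes $O(m(n+|E|))$ arithmetic operations.
The proof applies to any convex combination of critical paths.
An implementation which is free to use task names can therefore choose a single critical path per round and keep integer counters.

\section{Generalization to ranks that see all descendants}\label{sec:cones}

A sweep does not always detect that two paths lead to the same task.
For this reason, it cannot in general compute quantities such as the total work of the descendants of a task.
We now show that this weakness is not the source of the lower bound on large platforms.

In a backward \emph{cone sweep}, the new label of $T_j$ is any function of the isomorphism type of the labelled subgraph induced by $T_j$ and all its descendants.
A forward cone sweep uses the ancestors instead.
Ordinary sweeps are special cases.
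The rest of the definition in Section~\ref{sec:prelim} is unchanged.

\begin{theorem}\label{thm:cones}
For all integers $r\ge0$ and $d\ge1$ there is an integer $k_0$ with the following property.
If $k\ge k_0$ and $m\ge d^2k$, then every randomized algorithm with $r$ cone sweeps has ratio at least $d/5$.
\end{theorem}

\begin{proof}
We replace the multigraph of Section~\ref{ssec:instance} by a cover in which the descendants of each task form a tree.
We may assume that $r\ge2$, so that $S_1$ is not a layer.
Let $N=(r+1)d$, $\tau=d$ and $D=24d$, and take the multigraph for some fixed assignment of the roles.

For each layer except the first, we define a \emph{star}.
It consists of the $N$ slots, of the node of track $K$ in the preceding level $S_1$, called the centre, and of one chosen link from the centre to each slot.
The star of the first layer consists of its slots only.
The stars are disjoint.
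Let $X$ be the multigraph obtained by deleting the chosen links and merging each star into one vertex.
Loops and pairs of parallel links count as cycles in what follows, and cycles are undirected.

\medskip\noindent\textbf{Building the cover.}\\
An \emph{$M$-lift} of a multigraph is specified by a permutation $\gamma_\lambda$ of $\{1,\dots,M\}$ for each link $\lambda$.
It has $M$ copies of each vertex, and the $c$-th copy of $\lambda$ goes from the $c$-th copy of its tail to the $\gamma_\lambda(c)$-th copy of its head.

For some $M_0$, the multigraph $X$ has an $M_0$-lift without cycles of length at most $g=2DB$.
To see this, consider the free group generated by the links of $X$.
Free groups are residually finite, so it has a finite quotient in which no non-empty reduced word of length at most $g$ is the identity.
Let each link act on this quotient by right multiplication.
A cycle of length at most $g$ in the resulting lift would spell such a word equal to the identity.

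Put $k_0=6(r+1)M_0$.
For $k\ge k_0$, there is a multiple $M$ of $M_0$ with
\begin{equation}\label{eq:M}
\tfrac56k\le M(r+1)\le k .
\end{equation}
Disjoint copies of the above lift form an $M$-lift $\widetilde X$ of $X$.
We use the same permutations to lift the original multigraph, giving the identity to the chosen links.
Each layer now has $M$ copies of its star.
In every copy, we assign the roles to the slots independently and uniformly at random.
As before, incoming links stay with the slots and outgoing links follow the roles.
Nodes and links become tasks as in Section~\ref{ssec:instance}, and the light tasks again have total GPU time $1$.

\medskip\noindent\textbf{Bounding the information.}\\
Whatever the roles, deleting the chosen links and merging each copy of a star gives $\widetilde X$.
The chosen links form a forest, so a cycle with at most $g$ links would give a non-empty closed trail, and hence a cycle, of length at most $g$ in $\widetilde X$.
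There is therefore no such cycle.
A directed path has fewer than $DB$ links, so two tasks are joined by at most one directed path.
Consequently, every task induces a tree with its descendants, and a tree with its ancestors.

The isomorphism type of such a labelled tree is computed by the ordinary sweep whose function $\Phi$ returns its two arguments.
On these instances, the result of a cone sweep is thus a function of the result of an ordinary sweep.
A lift preserves the number of links between a node and each class, so Proposition~\ref{prop:regular} still holds.
The proofs of Propositions~\ref{prop:labels} and~\ref{prop:search} then apply to cone sweeps, with the slots of a copy of a star in place of the slots of a layer.

\medskip\noindent\textbf{Bounding the makespans.}\\
The schedule of Proposition~\ref{prop:opt} with $q=1$, applied to all copies at once, uses at most $M(r+1)\le k$ GPUs and $MNd\le kd^2\le m$ CPUs.
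Hence, $\OPT\le D+d=25d$ for every assignment of the roles.

In each stage of the original multigraph, fix a path along track $K$ from the first level to the centre of the next star.
Its $M$ copies start at the $M$ slots of role $K$ and end at $M$ distinct centres.
Each centre precedes all slots of its own star.
So the $MD$ slots of role $K$ can be partitioned into $M$ chains.

Fix the random bits, and let $x_Z$ be the probability that the slot of role $K$ in the copy $Z$ of a star goes to the GPU side.
The average length of the chains, and Proposition~\ref{prop:search} with~\eqref{eq:M}, give
\[
\E[C_{\max}]\ge\frac dM\sum_Z(1-x_Z),\qquad
\E[C_{\max}]\ge\frac N{2k}\sum_Zx_Z^2\ge\frac56\cdot\frac{d}{2M}\sum_Zx_Z^2 .
\]
Combining them with coefficients $\frac13$ and $\frac23$, we get $\E[C_{\max}]\ge\frac56\cdot\frac{dD}{4}=5d^2$.
After averaging over the random bits, some fixed assignment of the roles satisfies $\E[C_{\max}]\ge5d^2\ge\frac d5\OPT$.
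\end{proof}

One cone sweep gives each task its upward rank and the multiset of the processing times of its descendants.
Theorem~\ref{thm:cones} therefore applies to on-line schedulers which have this information.
For any fixed value of $m/k$ and all sufficiently large $k$, their ratio is at least $\frac15\lfloor\sqrt{m/k}\rfloor$.
Up to a constant factor, this is the ratio achieved in~\cite{Canon} without such information.

\section{Conclusions}\label{sec:concl}

We considered algorithms for hybrid platforms which compute ranks in $r$ sweeps without using task names, and then allocate the tasks in topological order.
Their best approximation ratio is $\Theta\big(1+\sqrt{m/(k+r)}\big)$.
In particular, no rank computed in a bounded number of sweeps can give HEFT a constant guarantee.
When $k$ is small compared to $m$, a constant ratio requires a number of sweeps proportional to $m$, and $2m$ sweeps give the ratio $5$ without a linear program.
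These are worst-case results, and we have not evaluated CPF-LS experimentally.

We made no attempt to optimize the exponent in Corollary~\ref{cor:n} or the threshold $k_0$ in Theorem~\ref{thm:cones}, which is very large.
The power of cone sweeps on platforms with few GPUs remains open.
It would also be interesting to know whether far fewer sweeps suffice when they may use task names but must keep the labels short.

\end{document}
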